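\documentclass[11pt,oneside]{amsart}
\usepackage{amssymb,hyperref}
\usepackage[scale=0.72]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Worst cases of the scenario method in $S$-optimization]{Worst Cases of the Scenario Method in $S$-Optimization: {\small Planar domains that need their full Helly number, and the sample size of $S$-linear programs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
De Loera, La Haye, Oliveros and Rold\'an-Pensado extended the scenario method for chance-constrained convex programs to variables ranging over a set $S\subseteq\R^d$. Their sample size is linear in the Helly number $h(S)$. This dependence is needed for $S=\R^d$, but in the standard examples where $h(S)$ is much larger than $d$, such as binary variables, it is exponentially too pessimistic. We study how far it can be improved, for problems whose sampled programs have unique optimal solutions.

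We first show that low dimension does not help. For every $h\ge4$ we construct a closed set $S\subset\Z\times\R$ with $h(S)=h$ over which the violation probability can be arbitrarily close in law to that of a fully supported convex program in $h-1$ real variables. The supremum of the expected violation after $N\ge h$ samples is exactly $(h-1)/(N+1)$, and the known tail bound for all dimensions is sharp in the plane up to one binomial term. The same lower bounds hold for two integer variables subject to congruence restrictions, with Helly number at most $h+21$.

We then consider scenarios made of $m$ linear inequalities. For $d,h\ge2$, tolerance $\epsilon\le1/16$ and failure probability $\delta\le1/4$, the worst-case sample size over closed sets $S\subseteq\R^d$ with $h(S)\le h$ has order $\bigl(\min\{h,\,d\ln(m/\epsilon)\}+\ln(1/\delta)\bigr)/\epsilon$.
\end{abstract}

\maketitle

\section{Introduction}

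A chance-constrained program asks for a cheap decision that violates a random constraint only rarely. The scenario method of Calafiore and Campi \cite{CC05,CC06} draws $N$ independent constraints and returns the cheapest decision that satisfies all of them. The number $N$ determines both the amount of data needed and the size of the program to be solved, so one wants to know how small it can be.

De Loera, La Haye, Oliveros and Rold\'an-Pensado \cite{DLOR} studied this method for variables restricted to an arbitrary set $S\subseteq\R^d$, a setting they named \emph{$S$-optimization}. Let $K$ be a convex set, let $\Omega$ be a probability space, and let $f(\x,w)$ be convex in $\x\in\R^d$ for each $w\in\Omega$. The \emph{violation probability} of $\x$ is $V(\x)=\Pr[f(\x,w)>0]$. The problem $CCP(\epsilon)$ is to minimize $c^T\x$ over the points of $K\cap S$ with $V(\x)\le\epsilon$. Given independent samples $w^1,\dots,w^N$, the scenario method returns the optimal solution $\x_N$ of
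\begin{equation}\label{scp}
\begin{split}
SCP(N)=\min\quad & c^T\x\\
\text{subject to}\quad & f(\x,w^i)\le0,\quad i=1,\dots,N,\\
&\x\in K\cap S.
\end{split}
\end{equation}
The \emph{Helly number} $h(S)$ is the least $h$ such that every finite family of convex sets with no common point in $S$ has a subfamily of at most $h$ members with no common point in $S$. The main theorem of \cite{DLOR} says that $O\bigl(\frac{h(S)}{\epsilon}\ln\frac2\epsilon+\frac1\epsilon\ln\frac1\delta\bigr)$ samples guarantee $\Pr[V(\x_N)>\epsilon]\le\delta$.

\begin{definition}
A problem is \emph{admissible} if \eqref{scp} has a unique optimal solution for every finite list of scenarios, including the empty list. As usual, all events considered are assumed measurable. The \emph{sample size} of a class of admissible problems is the least $N_0$ such that $\Pr[V(\x_N)>\epsilon]\le\delta$ for every problem in the class and every $N\ge N_0$.
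\end{definition}

Write $B_{N,k}(\epsilon)=\sum_{i=0}^{k-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}$. Every admissible problem with $h(S)\le h\le N$ satisfies
\begin{equation}\label{upper}
\E\,V(\x_N)\le\frac{h-1}{N+1},\qquad \Pr[V(\x_N)>\epsilon]\le B_{N,h}(\epsilon).
\end{equation}
The first bound is the classical leave-one-out estimate. The second follows from a recent theorem of Calafiore \cite{Cal26} (see Section \ref{planar}). It shows that $\frac2\epsilon(h+\ln\frac1\delta)$ samples suffice; for earlier bounds of this order see \cite{CG08,Cal10,CLF12,BHMZ}.

Campi and Garatti \cite{CG08} proved that fully supported convex programs in $\R^{h-1}$ have $\Pr[V(\x_N)>\epsilon]=B_{N,h-1}(\epsilon)$. In that example, however, the Helly number is just the dimension plus one. The generalization in \cite{DLOR} matters when $h(S)$ is much larger than $d$, and there the familiar examples suggest that it is very wasteful.

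\begin{example}
The vertex set of a convex $h$-gon has Helly number $h$, yet $\frac1\epsilon(\ln h+\ln\frac1\delta)$ samples suffice by the bound of Luedtke and Ahmed \cite{LA08}. The set $\{0,1\}^n\times\R^k$ has Helly number $2^n(k+1)$, yet Mohajerin Esfahani, Sutter and Lygeros \cite{MSL} obtain a sample size linear in $n+k$. More generally, their bound for a union of $q$ convex sets is linear in $d+\ln q$.
\end{example}

One might therefore hope to replace $h(S)$ by something like $d\ln h(S)$. We show that this is impossible, and we determine what can be gained when the constraints are linear.

\subsection*{Lower bounds with two variables}
The examples that motivate $S$-optimization in \cite{DLOR} are lattices from which translated sublattices have been deleted, that is, integer variables with modular constraints. For this class we obtain the following.

\begin{coro}\label{modular}
Let $N\ge h\ge4$, $0<\epsilon<1$ and $\gamma>0$. There are an integer $Q$, a set $S$ obtained from $\Z^2$ by deleting cosets of $Q\Z^2$, and an admissible problem over $S$, such that $h(S)\le h+21$ and
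\[
\E\,V(\x_N)\ge\frac{h-1}{N+1}-\gamma,\qquad \Pr[V(\x_N)>\epsilon]\ge B_{N,h-1}(\epsilon)-\gamma .
\]
\end{coro}

This is a consequence of our main result. In it one variable is continuous, the domain depends only on $h$, and nothing is lost in the Helly number.

\begin{theorem}\label{main}
For every $h\ge4$ there is a closed set $S_h\subset\Z\times\R$ with
\[
h(S_h)=h\qquad\text{and}\qquad h(S_h\cap\Z^2)\le h+5
\]
that has the following property. For all $N\ge h$ and $0<\epsilon<1$, the suprema over admissible problems with domain $S_h$ satisfy
\[
\sup\E\,V(\x_N)=\frac{h-1}{N+1},\qquad
B_{N,h-1}(\epsilon)\le\sup\Pr[V(\x_N)>\epsilon]\le B_{N,h}(\epsilon).
\]
Both lower bounds also hold with domain $S_h\cap\Z^2$, and they use only problems in which $\Omega$ is finite and $K$ is a polygon.
\end{theorem}

By \eqref{upper}, the planar set $S_{h+1}$ is thus at least as hard for the scenario method as any set of Helly number $h$ in any dimension. For fixed $\epsilon,\delta\in(0,1)$ and $h\to\infty$, the worst-case sample size is $(1+o(1))h/\epsilon$ whether or not the dimension is restricted to two.

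The problems used for Theorem \ref{main} have many inequalities per scenario. In the limit of large $N$, one fixed problem with a single random inequality is equally hard.

\begin{theorem}\label{single}
For every $h\ge4$ there is an admissible problem over $S_h$, with $\Omega$ countable, $K$ closed and unbounded, and $f(\cdot,w)$ affine for each $w$, such that for all $\lambda>0$
\[
\lim_{N\to\infty}\Pr[V(\x_N)>\lambda/N]=\lim_{N\to\infty}B_{N,h-1}(\lambda/N)=e^{-\lambda}\sum_{i=0}^{h-2}\frac{\lambda^i}{i!}.
\]
The same holds over $S_h\cap\Z^2$.
\end{theorem}

The set $S_h$ is a union of vertical segments that encode a tree of depth $h-1$. The optimizer is forced to descend the tree and to fit one sample at each level. The difficulty is to allow this while keeping the Helly number at $h$. Two ingredients are borrowed. Recursive planar sets without large empty polygons go back to Horton \cite{Horton}, and we stretch one coordinate as in the grids of Bukh, Matou\v{s}ek and Nivasch \cite{BMN}.

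\subsection*{The sample size of $S$-linear programs}
Suppose now that each scenario consists of $m$ linear inequalities, so that $f(\cdot,w)$ is a maximum of $m$ affine functions. Vapnik--Chervonenkis theory then gives a second bound that does not involve $S$ \cite{BEHW,dFVR,ATC}. Its extra logarithm is known to be necessary for some consistent learning rules \cite{AO07}, while \eqref{upper} shows that it is unnecessary for $S=\R^d$. We prove that the better of the two bounds is optimal in the whole range between these cases.

\begin{theorem}\label{linear}
Let $d,h\ge2$, $m\ge1$, $0<\epsilon\le1/16$ and $0<\delta\le1/4$. Consider all admissible problems with $m$ linear inequalities per scenario whose domain is a closed set $S\subseteq\R^d$ with $h(S)\le h$. The sample size of this class is
\[
\Theta\left(\frac{\min\{h,\ d\ln(m/\epsilon)\}+\ln(1/\delta)}{\epsilon}\right),
\]
with absolute implied constants.
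\end{theorem}

Only the lower bound is new here. It rests on a second construction, in which the logarithmic factor appears in full as soon as the Helly number has order $d\ln(m/\epsilon)$.

\section{A planar worst case for chance-constrained convex \texorpdfstring{$S$}{S}-optimization}\label{planar}

We first recall why \eqref{upper} holds, using the witness argument of \cite{DLOR}. The sets $\{\x\in K:f(\x,w^i)\le0\}$ and $\{\x\in K:c^T\x<c^T\x_N\}$ have no common point in $S$. Hence some $h$ or fewer have none, and the last set must be among them. By uniqueness, at most $h-1$ of the sampled constraints already determine $\x_N$.

Among $N+1$ samples, therefore, at most $h-1$ are violated by the solution computed from the other $N$. Symmetry gives the first bound in \eqref{upper}. For an admissible problem and $k<N$, \cite[Theorem 1]{Cal26} states that the event ``at most $k$ of the samples determine $\x_N$, and $V(\x_N)>\epsilon$'' has probability at most $B_{N,k+1}(\epsilon)$. Taking $k=h-1$ gives the second bound.

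In all our examples the objective has compact sublevel sets on $K\cap S$. Since $V$ is lower semicontinuous by Fatou's lemma and $\E\,V(\x_N)\to0$, the problem $CCP(\epsilon)$ has an optimal solution, as \cite{DLOR} assumes.

\subsection*{The construction}
Put $r=h-1\ge3$. A \emph{node} is a word $u=u_1\cdots u_j$ of nonnegative integers, of length $|u|=j\le r$, with $u_i\le u_1$ for all $i$. The nodes form a tree whose root is the empty word and whose \emph{leaves} are the words of length $r$. We write $u_{\le j}$ for the prefix of length $j$ and $u^-$ for the parent of $u$. Only finitely many nodes have a given first letter.

We say that $u$ is \emph{left of} $u'$ if neither is a prefix of the other and $u$ has the smaller letter where they first differ. \emph{Preorder} and \emph{postorder} are the two total orders extending this relation in which a node comes before, respectively after, its descendants.

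\emph{Heights.} List the nodes of length at least $2$ according to the preorder of their parents, and list siblings by decreasing last letter. Give them the heights $y_u=-1,-2,-3,\dots$ in this order. For $1\le|v|\le r-1$, let $\tau_v\le-1$ be the largest height of a child of $v$. For every such $v$ the definition gives:
\begin{enumerate}
\item[(Y1)] the height $y_{vi}$ of a child is strictly increasing in $i$;
\item[(Y2)] $y_u\le\tau_v$ for every proper descendant $u$ of $v$, and $\tau_v<y_v$ if $|v|\ge2$;
\item[(Y3)] a leaf $b$ has $y_b\ge\tau_v+1$ if it is left of $v$, and $y_b\le\tau_v$ otherwise.
\end{enumerate}
For (Y3), note that $b$ is left of $v$ exactly when $b^-$ strictly precedes $v$ in preorder.

\emph{Columns.} The nodes with $2\le|u|\le r-1$ are the \emph{column nodes}. List them in postorder as $u(1),u(2),\dots$, and put
\[
a_n=\begin{cases}0&\text{if }|u(n)|=2,\\ y_{u(n)}&\text{if }|u(n)|\ge3,\end{cases}
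\qquad D_n=n+\#\{u:|u|\ge2,\ u_1\le u(n)_1\}.
\]
The integers $D_n$ strictly increase, and $y_u\ge-D_n$ whenever $u_1\le u(n)_1$. Let $z_0=1$ and $z_n=4D_nz_{n-1}$. In the plane with coordinates $(z,y)$ define
\[
R_n=\{z_n\}\times[-D_n,a_n],\qquad S_h=\bigcup_{n\ge1}R_n .
\]
We call $R_n$ the $n$th \emph{column}. The rapid growth of $z_n$ has the following effect.
\begin{enumerate}
\item[(F)] If $p\in R_n$, $q\in R_{n'}$ and $n\le k<n'$, then the segment $[p,q]$ meets the line $z=z_k$ at a height within $1/4$ of the height of $p$.
\end{enumerate}
Indeed, the heights of $p$ and $q$ differ by at most $D_{n'}$, and $\frac{z_k-z_n}{z_{n'}-z_n}\le\frac{z_k}{z_{n'}}\le\frac1{4D_{n'}}$.

\emph{Points and halfplanes.} For a leaf $b$, define $n(b)$ by $u(n(b))=b^-$ and put $\x_b=(z_{n(b)},y_b)$. By (Y2), $\x_b\in R_{n(b)}\cap\Z^2$. For a column node $u$, let $k(u)$ be the number of column nodes left of $u$. These nodes are exactly $u(1),\dots,u(k(u))$. To each non-root node $u$ we attach the halfplane
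\[
H_u=\begin{cases}
\{y\le\tau_u\}&\text{if }|u|=1,\\[2pt]
\{y\ge\tau_{u^-}+1-z/(2z_{k(u)})\}&\text{if }2\le|u|\le r-1,\\[2pt]
\{y\ge y_u+\tfrac12-z/(2z_{n(u)})\}&\text{if }|u|=r.
\end{cases}
\]
The objective function is $z+y$ throughout.

\begin{example}
For $r=4$, the first eight column nodes are $000$, $00$, $100$, $101$, $10$, $110$, $111$, $11$. Their columns have tops $-2,0,-7,-6,0,-13,-12,0$. The halfplanes $H_1=\{y\le-4\}$ and $H_{11}=\{y\ge-3-z/(2z_5)\}$ together exclude the first five columns. The halfplane $H_{111}=\{y\ge-11-z/(2z_6)\}$ excludes the sixth. Finally, $H_{1111}$ makes $\x_{1111}=(z_7,-16)$ the lowest feasible point of the seventh.
\end{example}

\begin{lemma}\label{gadget}
Let $b$ be a leaf.
\begin{enumerate}
\item[(a)] For a node $u$ of length $j\ge1$, we have $\x_b\notin H_u$ if and only if $b_{\le j-1}=u^-$ and $b_j<u_j$.
\item[(b)] The point $\x_b$ is the unique minimizer of $z+y$ over $S_h\cap H_{b_{\le1}}\cap\dots\cap H_{b_{\le r}}$.
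\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j=1$ this is (Y3). Let $j\ge2$, and write $v=u^-$ and $n=n(b)$.

Suppose $j\le r-1$. If $b$ is not left of $u$, then $n>k(u)$. At $z=z_n$ the right side of the inequality defining $H_u$ is then at most $-z_n/(2z_{n-1})=-2D_n$, so $\x_b\in H_u$. If $b$ is left of $u$, then $n\le k(u)$ and the right side lies in $[\tau_v+\frac12,\tau_v+1)$. By (Y3), $\x_b\in H_u$ exactly when $b$ is left of $v$. So $\x_b\notin H_u$ means that $b$ is left of $u$ but not left of $v$, which is the stated condition.

Suppose $j=r$. If $n>n(u)$, the right side is again at most $-2D_n$. If $n<n(u)$, then $b$ is left of $v$, so $y_b\ge\tau_v+1\ge y_u+1$. In both cases $\x_b\in H_u$. If $n=n(u)$, then $b^-=v$ and the inequality reads $y_b\ge y_u$. By (Y1) this means $b_r\ge u_r$.

(b) The point $\x_b$ is feasible by (a). Let $(z,y)\in R_n$ be feasible and suppose $n<n(b)$. No column node is a proper descendant of $b^-$, so $u(n)$ is left of $b^-$. Let $j\le r-1$ be the first position where they differ, and put $i=\max\{j,2\}$. Then $u(n)$ is left of $b_{\le i}$, so $n\le k(b_{\le i})$, and $H_{b_{\le i}}$ forces $y>\tau_{b_{\le i-1}}$. If $i=2$, this contradicts $H_{b_{\le1}}$. If $i\ge3$, then $u(n)$ is a proper descendant of $b_{\le i-1}$ of length at least $3$. By (Y2), $y\le a_n=y_{u(n)}\le\tau_{b_{\le i-1}}$, again a contradiction.

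Hence $z\ge z_{n(b)}$. The halfplane $H_b$ now gives
\[
z+y\ \ge\ z_{n(b)}+y_b+\Bigl(1-\frac1{2z_{n(b)}}\Bigr)(z-z_{n(b)}),
\]
so the minimum is attained only at $\x_b$.
\end{proof}

Let $K_M=\conv\{\x_b:b_1\le M\}$, and let $K_\infty$ be the closed convex hull of all the points $\x_b$. Given a finite set $\U$ of non-root nodes, its \emph{greedy leaf} is found by starting at the root and repeatedly moving to the rightmost child in $\U$, or to the child with last letter $0$ if no child is in $\U$.

\begin{lemma}\label{greedy}
Let $1\le M\le\infty$, let $\U$ be a finite set of non-root nodes with first letters at most $M$, and let $b$ be its greedy leaf. For $S=S_h$ and for $S=S_h\cap\Z^2$, the point $\x_b$ is the unique minimizer of $z+y$ over $S\cap K_M\cap\bigcap_{u\in\U}H_u$.
\end{lemma}

\begin{proof}
By Lemma \ref{gadget}(a), $\x_b$ is feasible, and $K_M\subseteq H_u$ whenever $u$ ends in $0$. Every nonempty prefix of $b$ lies in $\U$ or ends in $0$. So Lemma \ref{gadget}(b) applies.
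\end{proof}

\subsection*{The Helly number}
The next lemma is the main step.

\begin{lemma}\label{helly}
We have $h(S_h)=r+1$ and $h(S_h\cap\Z^2)\le r+6$.
\end{lemma}

\begin{proof}
Let $\U$ consist of the $r$ nonempty prefixes of the leaf $11\cdots1$. Every proper subset of $\U$ has a different greedy leaf from $\U$. By Lemma \ref{greedy} and the witness argument, $h(S_h)-1\ge r$.

For the upper bounds, let $S$ be either set. Take $s$ convex sets with no common point in $S$ such that, for each $i$, all but the $i$th contain a point $p_i\in S$. Put $C_i=\conv\{p_j:j\ne i\}$ and $P=\bigcap_iC_i$. Then $P\cap S=\emptyset$, and therefore
\begin{equation}\label{witness}
p_i\notin C_l\iff l=i.
\end{equation}
In particular the $p_i$ are distinct and no three are collinear. Number them so that $p_i\in R_{n_i}$ with $n_1\le\dots\le n_s$.

Set $t=s-4$ if $S=S_h$, and $t=s-9$ if $S=S_h\cap\Z^2$. We must show that $t\le r-3$, and we may assume $t\ge1$.

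\emph{Step 1. There is an interval $J$ of column indices such that $n_i\in J$ for at least $t$ values of $i$, $\max J<n_{s-1}$, and for each $k\in J$ the set $P$ contains a point $(z_k,\eta_k)$ with $\eta_k>a_k$.}

For $S=S_h$, take $J=[n_3,n_{s-2}]$ and let $k\in J$. Any two of the sets $C_l$ share one of $p_1,p_2,p_3$ and one of $p_{s-2},p_{s-1},p_s$. Hence they share a point of the line $z=z_k$. By Helly's theorem on that line, $P$ contains a point $(z_k,\eta_k)$. The lowest point of $\conv\{p_1,\dots,p_s\}$ on the line is either some $p_i$, or lies on a segment from an earlier column $R_n$ to a later column. In the second case its height is at least $-D_n-\frac14>-D_k$, by (F). Thus $\eta_k\ge-D_k$, and $P\cap S=\emptyset$ gives $\eta_k>a_k$. If $R_k$ contained two of the points, then the upper one, say $p_i$, would lie between the lower one and $(z_k,\eta_k)$. This would give $p_i\in C_i$. Hence $n_{s-2}<n_{s-1}$.

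For $S=S_h\cap\Z^2$, take $J=[n_7,n_{s-3}]$. Since no three of the points are collinear, $n_{s-3}<n_{s-1}$. Let $\eta\in\Z$ be the median height of $p_1,\dots,p_7$. For the same reason, two of these seven points have height at most $\eta-1$ and two have height at least $\eta+1$. Each $C_l$ contains a point of each kind, as well as one of $p_{s-1},p_s$. By (F), it contains $(z_k,\eta)$ for every $k\in J$. This integer point lies in $P$, hence outside $S$. Since $\eta\ge-D_{n_7}\ge-D_k$, we get $\eta>a_k$.

\emph{Step 2. Call $k\in J$ a record if $a_k\ge a_{k'}$ for all $k'\in J$ with $k'>k$. There are at least $t$ records.}

For $k\in J$, the point $(z_k,a_k)$ belongs to $S$, so it lies outside some set $C_{l(k)}$. That set contains $(z_k,\eta_k)$, so it contains no point $(z_k,y)$ with $y\le a_k$. It also misses every column $R_n$ with $n<k$ and $a_n<a_k$. Otherwise we could join a point of $R_n$ to $p_{s-1}$ or $p_s$ inside $C_{l(k)}$. By (F), this segment would meet $z=z_k$ at height at most $a_n+\frac14$, which is less than $a_k$ because both tops are integers.

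Each $n\in J$ is either a record or is followed by a record $k$ with $a_k>a_n$. So each $p_i$ with $n_i\in J$ lies outside $C_{l(k)}$ for some record $k$. By \eqref{witness}, $i=l(k)$. Distinct indices $i$ therefore need distinct records.

\emph{Step 3. There are at most $r-3$ records.}

For $k\in J$ we have $a_k<\eta_k\le0$, so $3\le|u(k)|\le r-1$. Suppose $k<k'$ lie in $J$ and $|u(k)|=|u(k')|$. If the two nodes are siblings, then $a_{k'}>a_k$ by (Y1). If not, the parent of $u(k)$ is a column node $u(k'')$ with $k<k''<k'$, and $a_{k''}>a_k$ by (Y2). In either case $k$ is not a record. So there is at most one record of each length $3,\dots,r-1$.
\end{proof}

\subsection*{Proofs of the planar results}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{helly} gives the Helly numbers, and \eqref{upper} gives the upper bounds. For the lower bounds take $K=K_M$ and the uniform distribution on $\Omega=\{1,\dots,M\}$. Scenario $w$ imposes $H_u$ for every node $u$ with
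\[
M\ge u_1>u_2>\dots>u_{|u|}=w.
\]
Thus $f(\cdot,w)$ is a maximum of finitely many affine functions. By Lemma \ref{greedy} the problem is admissible over both domains.

Suppose the sample has at least $r$ distinct values. Let $t_1>\dots>t_r$ be the largest ones, and put $t_0=M+1$. The greedy leaf is $t_1\cdots t_r$. By Lemma \ref{gadget}(a), $\x_N$ violates scenario $w$ exactly when $t_j<w<t_{j-1}$ for some $j\le r$. Hence
\[
V(\x_N)=\frac{M-t_r-(r-1)}{M}.
\]
Generate the samples as $w^i=\lceil MU_i\rceil$, with $U_1,\dots,U_N$ independent and uniform on $(0,1)$. As $M\to\infty$, $V(\x_N)$ converges almost surely to $1-U$, where $U$ is the $r$th largest of the $U_i$. This limit has a continuous law and mean $r/(N+1)$, and it exceeds $\epsilon$ with probability $B_{N,r}(\epsilon)$. Bounded convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{single}]
Let $\Omega$ be the set of non-root nodes, let $K=K_\infty$, and let scenario $u$ impose $H_u$. Give each node with first letter $i$ the probability $\mu_i=\kappa e^{-\sqrt i}$. There are at most $r(i+1)^{r-1}$ such nodes, so a normalizing constant $\kappa>0$ exists. Put $\sigma_i=\sum_{i'>i}\mu_{i'}$. Comparison with an integral gives
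\begin{equation}\label{tail}
\sigma_i\sim2\sqrt i\,\mu_i\qquad(i\to\infty).
\end{equation}
By Lemma \ref{greedy} the problem is admissible over both domains.

Let $b$ be a leaf with no zero letter and with $b_1=i$. The siblings to the right of $b_{\le j}$ have total probability $g_j$, where $g_1=\sigma_i$ and $g_j=(i-b_j)\mu_i$ for $j\ge2$. By Lemma \ref{gadget}(a), $V(\x_b)=g_1+\dots+g_r$. Moreover, $\x_N=\x_b$ exactly when the sample contains all $r$ nonempty prefixes of $b$ and none of these siblings.

Starting at $0$, lay out consecutive intervals of lengths $g_1,\mu_i,g_2,\mu_i,\dots,g_r,\mu_i$. Let $E_b$ be the event that $N$ independent uniform points of $(0,1)$ miss the odd-numbered intervals and hit each even-numbered one. The two events impose the same conditions on disjoint sets of the same measures, so $\Pr[\x_N=\x_b]=\Pr[E_b]$.

Let $U_{(1)}<U_{(2)}<\cdots$ be the uniform points. The vector $N(U_{(1)},\dots,U_{(r)})$ converges in law to the first $r$ arrival times $\Gamma_1<\dots<\Gamma_r$ of a Poisson process of rate one. With probability tending to one, there is an $i\ge1$ with $\sigma_i<U_{(1)}\le\sigma_i+\mu_i$. For this random index, \eqref{tail} gives
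\[
i\to\infty,\qquad N\mu_i\to0,\qquad Ni\mu_i\to\infty\qquad\text{in probability.}
\]
Define integers $l_j$ by $\sigma_i+l_j\mu_i<U_{(j)}\le\sigma_i+(l_j+1)\mu_i$. By the last two limits, $0=l_1<l_2<\dots<l_r<i$ with probability tending to one. In that case $E_b$ occurs for the leaf with $b_1=i$ and $b_j=i-(l_j-l_{j-1}-1)$ for $j\ge2$. This leaf has no zero letter and satisfies
\[
|V(\x_b)-U_{(r)}|=|\sigma_i+(l_r-r+1)\mu_i-U_{(r)}|\le r\mu_i .
\]
Hence, for every open set $O\subseteq\R$,
\[
\liminf_{N\to\infty}\Pr[NV(\x_N)\in O]\ \ge\ \liminf_{N\to\infty}\Pr\Bigl[\bigcup_{b:\,NV(\x_b)\in O}E_b\Bigr]\ \ge\ \Pr[\Gamma_r\in O].
\]
By the portmanteau theorem, $NV(\x_N)$ converges in law to $\Gamma_r$. The tail of $\Gamma_r$ is the stated Poisson sum.
\end{proof}

To pass to modular constraints, we extend a finite set periodically without much increasing its Helly number. (For bounds on periodic sets in terms of the number of cosets, see Garber \cite{Garber}.) A \emph{hole} of $S\subseteq\Z^2$ is a finite set $X\subseteq S$ that is the vertex set of $\conv X$ and satisfies $S\cap\conv X=X$. We use Hoffman's theorem \cite{Hoffman} (see also \cite{Averkov}) that, for nonempty $S\subseteq\Z^2$, the number $h(S)$ is the supremum of the sizes of the holes.

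\begin{lemma}\label{periodic}
Let $W=\{0,\dots,\ell-1\}^2$, let $T\subseteq W$ have at least two points, and let $Q\ge4\ell^2$ be an integer. Then
\[
S=\Z^2\setminus\bigcup_{t\in W\setminus T}(t+Q\Z^2)
\]
satisfies $h(S)\le h(T)+16$.
\end{lemma}

\begin{proof}
For $p\in\Z^2$, let $t(p)\in\{0,\dots,Q-1\}^2$ be its residue modulo $Q$. Let $X$ be a hole of $S$, and put $X_i=\{p\in X:t(p)_i\ge\ell\}$ for $i=1,2$. Suppose two points of $X_i$ have the same vector $(p_1,p_2,\lfloor p_i/Q\rfloor)$ modulo $2$. Their midpoint is then an integer point whose $i$th residue is the average of theirs. So it lies in $S$, which is impossible. Thus $|X_i|\le8$.

Let $X_0=X\setminus(X_1\cup X_2)$ and $P=\conv X_0$. It remains to show that $|X_0|\le h(T)$, and we may assume $|X_0|\ge3$. Since $P\cap S=X_0$, every $p\in P\cap\Z^2$ has $t(p)\in W$.

The map $t$ is injective on $P\cap\Z^2$. Otherwise $P$ would contain points $p,p+v,\dots,p+(Q-1)v$ with $v$ primitive, and these have $Q>|W|$ distinct residues. So $P$ has at most $\ell^2$ integer points, and by Pick's formula its area is less than $\ell^2$. For $p,p',p''\in P\cap\Z^2$, the integers
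\[
\det(p'-p,\ p''-p)\qquad\text{and}\qquad\det\bigl(t(p')-t(p),\ t(p'')-t(p)\bigr)
\]
are congruent modulo $Q$ and less than $2\ell^2$ in absolute value. Hence they are equal.

Fix a lattice triangle of area $1/2$ in $P$. Barycentric coordinates with respect to it are ratios of such determinants. So $t$ agrees on $P\cap\Z^2$ with an affine map $A$, and $A$ sends this triangle to a lattice triangle of area $1/2$. Thus $A(\Z^2)=\Z^2$, and $A(P)\cap T=A(P\cap S)=A(X_0)$. This shows that $A(X_0)$ is a hole of $T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{modular}]
Take the problem from the proof of Theorem \ref{main}, with $M$ large enough for accuracy $\gamma$. Let $T=K_M\cap S_h\cap\Z^2$. Intersecting with a convex set does not increase the Helly number, so $h(T)\le h+5$. Translate the problem by an integer vector so that $K_M\subseteq[0,\ell-1]^2$ for some $\ell$, and apply Lemma \ref{periodic}. The resulting set $S$ has $h(S)\le h+21$ and $K_M\cap S=T$. So the sampled programs are unchanged.
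\end{proof}

We close this section with the comparison, raised in \cite{DLOR}, between the Helly bound and the bound $\frac1\epsilon(\ln|K\cap S|+\ln\frac1\delta)$ of Luedtke and Ahmed \cite{LA08}. Even with two integer variables, nothing beats the better of the two by more than a constant factor.

\begin{coro}\label{finite}
Let $h,q\ge2$, $0<\epsilon\le1/16$ and $0<\delta\le1/4$. The class of admissible problems with $S\subseteq\Z^2$, $h(S)\le h$ and $|K\cap S|\le q$ has sample size $\Theta\bigl((\min\{h,\ln q\}+\ln\frac1\delta)/\epsilon\bigr)$.
\end{coro}

\begin{proof}
The upper bound follows from \eqref{upper} and \cite{LA08}. For the lower bound, first let $S$ consist of two points, and exclude the cheaper one by a halfplane that is drawn with probability $2\epsilon$. The method fails with probability $(1-2\epsilon)^N\ge e^{-4\epsilon N}$. So the sample size is at least $\frac1{4\epsilon}\ln\frac1\delta$.

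Let $L=\min\{h-7,\lfloor\log_4q\rfloor-3\}$. If $L<2$, then $\min\{h,\ln q\}$ is bounded and we are done. Otherwise use the construction with $r=L+1$, domain $S=S_{L+2}\cap\Z^2$ and $K=K_1\cap H_1$. By Lemma \ref{helly}, $h(S)\le L+7\le h$. At most $2^{r+1}$ nodes have first letter $0$ or $1$. So $K$ meets at most $2^{r+1}$ columns, each with $D_n\le2^{r+2}$, and $|K\cap S|\le4^{L+3}\le q$.

For $1\le j\le L$, let scenario $j$ have probability $4\epsilon/L$ and impose $H_u$ for all nodes $u$ of length $j+1$ that begin and end with $1$. With the remaining probability, impose nothing. By Lemmas \ref{gadget} and \ref{greedy}, $\x_N$ violates every scenario $j$ that was not drawn. If $N\le L/(16\epsilon)$, Markov's inequality shows that with probability at least $1/2$ fewer than $L/2$ of these scenarios are drawn. In that case $V(\x_N)>2\epsilon$.
\end{proof}

\section{A matching lower bound for \texorpdfstring{$S$}{S}-linear optimization}\label{lin}

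A tree of depth $L$ needs about $2^L$ different halfspaces. With $m$ inequalities per scenario, this limits the useful depth to about $\ln(m/\epsilon)$. To gain a further factor of order $d$, we run many trees in parallel.

\begin{definition}
A \emph{$(k,L)$-system} over $S$ consists of a convex set $K$, a linear objective, closed halfspaces $H_{i,v}$ indexed by $1\le i\le k$ and binary words $v$ of length less than $L$, and points $\x_b$ indexed by $k$-tuples $b=(b[1],\dots,b[k])$ of binary words of length $L$. We require:
\begin{enumerate}
\item[(i)] $\x_b\notin H_{i,v}$ if and only if $v0$ is a prefix of $b[i]$.
\item[(ii)] For every set $\mathcal A$ of pairs $(i,v)$, the objective has the unique minimizer $\x_b$ over $K\cap S\cap\bigcap_{(i,v)\in\mathcal A}H_{i,v}$. Here $b$ is defined by the rule that a prefix $v$ of $b[i]$ is followed by $1$ exactly when $(i,v)\in\mathcal A$.
\end{enumerate}
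\end{definition}

\begin{example}\label{systems}
Over $S=\R^k$, which has Helly number $k+1$, the cube $K=[0,1]^k$, the objective $\sum_ix_i$ and the halfspaces $x_i\ge1$ form a $(k,1)$-system. For $L\ge2$, Lemmas \ref{gadget} and \ref{greedy} give a $(1,L)$-system over the planar set $S_{L+2}$. Take $K=K_1\cap H_1$, and attach to the binary word $v$ the halfplane of the node $1v1$.
\end{example}

\begin{lemma}\label{prob}
Suppose there is a $(k,L)$-system over $S$, with $\epsilon\le1/16$ and $2^L\le m/(8\epsilon)$. Then some admissible problem over $S$ with $m$ linear inequalities per scenario has $\Pr[V(\x_N)>\epsilon]\ge1/2$ for all $N\le kL/(16\epsilon)$.
\end{lemma}

\begin{proof}
For each $i\le k$ and $0\le j<L$, split the halfspaces $H_{i,v}$ with $|v|=j$ into $\lceil2^j/m\rceil$ groups of size at most $m$. Call these the groups of class $(i,j)$. Each group is a scenario of probability $p=4\epsilon/(kL)$. The total probability is at most $pk(L+2^L/m)\le4\epsilon+\frac12<1$. With the remaining probability, impose nothing. By (ii), the problem is admissible and $\x_N=\x_b$ for a random tuple $b$.

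Let $g_{ij}$ be the group containing $H_{i,v}$, where $v$ is the prefix of $b[i]$ of length $j$. This group is determined by the samples in the classes $(i,j')$ with $j'<j$. Condition on which samples fall in class $(i,j)$ and on the values of all other samples. Then $g_{ij}$ is fixed, while the samples in class $(i,j)$ are independent and uniform among its groups. So $g_{ij}$ is drawn with the same probability as any fixed group of that class. This probability is at most $Np\le1/4$.

By Markov's inequality, with probability at least $1/2$ more than half of the $kL$ groups $g_{ij}$ are not drawn. By (i) and (ii), $\x_N$ violates each of those groups. Hence $V(\x_N)>pkL/2=2\epsilon$.
\end{proof}

Helly numbers can multiply under Cartesian products, so we do not take a product of planar domains. The next construction keeps the Helly number linear in $kL$.

\begin{lemma}\label{parallel}
For all $k,L\ge1$ there is a $(k,L)$-system over a compact set $S\subset\R^{2k+1}$ with $h(S)\le(2k+1)(L+4)$.
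\end{lemma}

\begin{proof}
\emph{The halfspaces.} Let $\theta=1/(10k)$, and put $t_v=\sum_jv_j\theta^j$ for a binary word $v$. For $|v|<L$, let $\phi_v$ be the affine function on $\R^2$ with
\[
\phi_v(t,t^2)=1-\zeta^2,\qquad\text{where }\zeta=(t-t_v)/\theta^{|v|+1}.
\]
Let $e$ be a binary word of length $L$, and take $t=t_e$. If $e$ extends $v0$, then $0\le\zeta\le2\theta$. If $e$ extends $v1$, then $1\le\zeta\le1+2\theta$. Otherwise $|t_e-t_v|\ge\theta^{|v|}/2$, so $|\zeta|>1$. Consequently
\begin{equation}\label{phi}
\phi_v(t_e,t_e^2)\in\begin{cases}[1/2,\,1]&\text{if $e$ extends $v0$},\\ [-5\theta,\,0]&\text{if $e$ extends $v1$},\\ (-\infty,0)&\text{otherwise.}\end{cases}
\end{equation}
Write points of $\R^{2k+1}$ as $(z,\xi)$ with $\xi=(\xi^1,\dots,\xi^k)\in(\R^2)^k$. Put $H_{i,v}=\{\phi_v(\xi^i)\le0\}$, and define $\xi_b$ by $\xi_b^i=(t_{b[i]},t_{b[i]}^2)$.

\emph{The domain.} Read a $k$-tuple of binary words of equal length as one word over the alphabet $\{0,1\}^k$, and order this alphabet lexicographically. The words of length at most $L$ form an ordered tree whose leaves are the tuples $b$. For a non-root node $u=v\alpha$ with last letter $\alpha$, let
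\[
E_u=\conv\{\xi_b: b\text{ extends }v\beta\text{ for some }\beta\le\alpha\}.
\]
Let $\alpha'>\alpha$. Every $\beta\le\alpha$ has a coordinate $i$ with $\beta_i=0$ and $\alpha'_i=1$. By \eqref{phi}, all $\xi\in E_u$ therefore satisfy
\begin{equation}\label{separate}
\sum_{i:\,\alpha'_i=1}\phi_{v[i]}(\xi^i)>0,
\end{equation}
since the sum is at least $\frac12-5\theta(k-1)$ at each generating point.

Put $E_u^+=E_u+[-\rho_u,\rho_u]^{2k}$. Choose the numbers $\rho_u>0$ strictly increasing in postorder, and so small that all the inequalities \eqref{separate} still hold on $E_u^+$. Then
\begin{equation}\label{nested}
E_u^+\subset\operatorname{int}E_{u'}^+\quad\text{if $u'$ is a later sibling or a non-root proper ancestor of $u$.}
\end{equation}
List the sets $E_u^+$ in postorder, and for each leaf $b$ insert the singleton $\{\xi_b\}$ just before $E_b^+$. Call the resulting finite list $F_1,F_2,\dots$.

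Say that $n'$ \emph{covers} $n$ if $n'>n$ and $F_n\subset\operatorname{int}F_{n'}$. This relation is transitive. By compactness we can choose $Z\ge2$ such that, whenever $n'$ covers $n$,
\begin{equation}\label{stretch}
(1-\lambda)F_n+\lambda\conv\Bigl(\bigcup_jF_j\Bigr)\subseteq F_{n'}\qquad\text{for all }0\le\lambda\le1/Z.
\end{equation}
Let $S$ be the union of the \emph{slices} $\{Z^n\}\times F_n$. Let $K=\R^{2k+1}$, let the objective be $z$, and let $\x_b$ be the slice given by $\{\xi_b\}$.

\emph{The system.} Property (i) is \eqref{phi}. For (ii), let $b$ be the tuple defined by $\mathcal A$. The point $\x_b$ is feasible by (i). Every earlier slice belongs to a node left of $b$. Let $u=v\alpha$ be the prefix of that node ending at its first difference from $b$, so that $b$ extends $v\alpha'$ with $\alpha'>\alpha$. By \eqref{nested}, the $\xi$-coordinates of the slice lie in $E_u^+$. Every pair $(i,v[i])$ with $\alpha'_i=1$ belongs to $\mathcal A$. By \eqref{separate}, no point of the slice is feasible. This proves (ii).

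\emph{The Helly number.} Call an index $n\le n^*$ \emph{exposed at $n^*$} if no index up to $n^*$ covers it. A singleton is covered by the next index, so at most one singleton is exposed. Suppose two nodes of equal length are listed by time $n^*$. If they are siblings, the later covers the earlier. If not, the parent of the earlier is listed between them and covers it. So at most $L+1$ indices are exposed at $n^*$.

Put $d=2k+1$. Consider a finite family of convex sets whose intersection $P$ misses $S$. We may assume that they all lie in $\conv S$. If $P=\emptyset$, then $d+1$ of them suffice. Otherwise $P$ projects onto a nonempty interval of the $z$-axis. Let the slices below this interval be those with $n\le n_0$, and let the slices above it be those with $n>n_1$. By Helly's theorem in dimension $d-1$, for each of the following sets there are at most $d$ members of the family with no common point in it:
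\begin{itemize}
\item the hyperplanes $z=Z^{n_0}$ and $z=Z^{n_1+1}$;
\item the slice with index $n_1$;
\item each slice whose index is exposed at $n_1-1$.
\end{itemize}
Indices that do not occur in the list are skipped. We have chosen at most $d(L+4)$ members. Let $P'\supseteq P$ be their intersection.

Suppose that $P'$ contains a point of the $n$th slice. Since $P'$ is convex and misses the two hyperplanes, $n_0<n\le n_1$. By our choices, $n<n_1$, and $n$ is covered by some index $n'$ that is exposed at $n_1-1$. Join the given point to a point of $P$ with $z=Z^{n_1}$. This segment reaches $z=Z^{n'}$ after a fraction at most $Z^{n'-n_1}\le1/Z$ of its length. By \eqref{stretch}, $P'$ meets the slice with index $n'$, a contradiction. Hence $P'\cap S=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
We start with the two known upper bounds. Since $B_{N,h}(\epsilon)\le2^{h-1}(1-\epsilon/2)^N$, inequality \eqref{upper} shows that $N\ge\frac2\epsilon(h+\ln\frac1\delta)$ suffices.

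The second bound uses the following inequality from \cite{BEHW}. If a class of events cuts at most $\Pi$ subsets out of any $2N$ points, and $N\ge8/\epsilon$, then $N$ samples miss some event of the class of probability greater than $\epsilon$ with probability at most $2\Pi\,2^{-\epsilon N/2}$. We apply it to the events $\{w:f(\x,w)>0\}$ with $\x\in\R^d$. Any $2N$ scenarios involve $2mN$ halfspaces, so for $N\ge d$ we may take $\Pi=\sum_{i\le d}\binom{2mN}{i}\le(2emN/d)^d$. This gives a sample size of $O\bigl((d\ln\frac m\epsilon+\ln\frac1\delta)/\epsilon\bigr)$.

For the lower bound, the two-point example in the proof of Corollary \ref{finite} gives $\frac1{4\epsilon}\ln\frac1\delta$. Put $\Lambda=\lfloor\log_2(m/(8\epsilon))\rfloor\ge1$, which has order $\ln(m/\epsilon)$. By Lemma \ref{prob}, it remains to find a $(k,L)$-system with $L\le\Lambda$ and $kL=\Omega(\min\{h,d\Lambda\})$, over a closed set of Helly number at most $h$ in dimension at most $d$. Embedding such a set in $\R^d$ does not change its Helly number.

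If $h<5d$, use the $(k,1)$-system of Example \ref{systems} with $k=\min\{d,h-1\}\ge h/5$. If $h\ge5d$, put
\[
L=\min\{\Lambda,\ \lfloor h/d\rfloor-4\}\ \ge\ \min\{\Lambda,\ h/(6d)\}.
\]
For $d\ge3$, use Lemma \ref{parallel} with $k=\lfloor(d-1)/2\rfloor\ge d/4$. The Helly number is then at most $d(L+4)\le h$. For $d=2$, use the $(1,L)$-system of Example \ref{systems}, over $\R$ if $L=1$ and over $S_{L+2}$ otherwise.
\end{proof}

\section{Concluding Remarks}

For general domains, the linear dependence on $h(S)$ in \cite{DLOR} cannot be reduced by bounding the dimension, or by restricting to integer variables with modular constraints. Our lower bounds concern the scenario method itself and are worst cases over $S$. They make no claim about other ways of using the samples, or about the particular domains $\Z^{d-k}\times\R^k$.

The planar example also bears on the second algorithm of \cite{DLOR}, an extension of Clarkson's method \cite{Clarkson}. Its analysis rests on the sampling lemma \cite{GW01}: the optimum of a random $N$-subset of $M$ constraints violates on average at most $(h(S)-1)\frac{M-N}{N+1}$ of the others. For the $M$ constraints in the proof of Theorem \ref{main} and $h-1\le N\le M$, the violated constraints fill exactly the top $h-1$ of the $N+1$ gaps left by the sample. Each gap has mean size $\frac{M-N}{N+1}$, so the lemma holds with equality in two variables. This does not give a lower bound on the running time.

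We leave open the exact worst-case tail for planar domains, which lies between $B_{N,h-1}(\epsilon)$ and $B_{N,h}(\epsilon)$. Calafiore \cite{Cal26} shows that degenerate programs determined by at most $k$ samples can exceed $B_{N,k}(\epsilon)$. We do not know whether this can happen for an admissible planar problem with $k=h(S)-1$. We have not tried to optimize the additive constants $5$ and $21$.

\end{document}
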